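\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathcal{E}}

\title{Convex covers of the set of efficient weight vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Pareto efficient weight vectors of a $4\times4$ pairwise comparison matrix form a union of three tetrahedra. For $n$ alternatives, $(n-1)!/2$ simplices are known to suffice. We reduce the number of convex pieces by an exponential factor. There is a constant $\gamma$, with $0.562\le\gamma\le2/\pi$, such that the efficient set is always a union of at most $(\gamma+o(1))^n\,n!$ polytopes whose vertices are weight vectors of spanning trees. This is optimal up to a subexponential factor, since some matrices require $\gamma^n(n-1)!$ convex sets of any shape. We also list all matrices for which one convex set is enough, and prove that the efficient set determines the matrix for every $n$, which answers a question of Furtado and Johnson. The last two results are proved in the appendices.
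\end{abstract}

\noindent\textbf{Keywords}: Pairwise comparison, Efficient weight vector, Convex cover, Spanning tree, Tournament

\bigskip
\noindent\textbf{MSC2020}: 05C20, 15B48, 52B05, 90B50

\section{Introduction}

In the Analytic Hierarchy Process \citep{Saaty1977}, a decision maker estimates the ratio of the values of every two alternatives. The estimates form a pairwise comparison matrix (PCM). They usually contradict each other, so no weight vector reproduces all of them. A weight vector is efficient if no other vector fits every estimate at least as well and some estimate better. The widely used principal eigenvector can fail this test \citep{Bozoki2014}, which is one reason to ask what the set of all efficient vectors looks like.

\citet{BCC2006} showed that efficiency is equivalent to the strong connectivity of a directed graph. \citet{daCruz2021} described the efficient set of a simple perturbed PCM by linear inequalities, so that set is convex. In general the efficient set is not convex, and it is described as a union of convex pieces.

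\citet{SzB2024} observed in examples that the pieces are three tetrahedra for four alternatives. \citet{ABS2025} proved this, identified the vertices as the weight vectors of paths, and treated the degenerate cases. They suggested that for $n$ alternatives there should be a simplex for each of the $(n-1)!/2$ Hamiltonian cycles.

\citet{FJ2024} obtained such a description for all $n$, in the language of cones. They reduced the number of pieces to $(n-1)(n-2)/2$ for matrices that become consistent when one alternative is deleted. They also gave sufficient conditions for convexity, and a $4\times4$ matrix with a convex efficient set that is neither consistent nor simple perturbed. To our knowledge, $(n-1)!/2$ has remained the best general bound, and the same decomposition underlies the recent work of \citet{FJ2026}.

\citet{FJ2025} asked whether two different PCMs can have the same efficient set. They excluded this for $n\le4$, for two simple perturbed matrices, and under some further conditions, and left the general case open.

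This paper determines how many convex pieces are needed in the worst case, up to a subexponential factor. The answer is $(\gamma+o(1))^n\,n!$ for a constant $\gamma$ between $0.562$ and $2/\pi$ (Theorem~\ref{main}). Thus the description by Hamiltonian cycles can be shortened exponentially, while no description by $C^n$ convex sets exists for any fixed $C$. We also settle when a single piece is enough (Theorem~\ref{convex}), and show that different matrices always have different efficient sets (Theorem~\ref{rigid}).

Section~\ref{sec:2} fixes the notation and recalls the known results that we use. Section~\ref{sec:3} proves Theorem~\ref{main} and states the other two theorems. Section~\ref{sec:4} lists open problems. Appendices~A and~B contain the proofs of Theorems~\ref{convex} and~\ref{rigid}.

\section{Preliminaries}\label{sec:2}

The set of alternatives is $V=\{1,\dots,n\}$, where $n\ge3$.

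\begin{definition}[Pairwise comparison matrix]
A PCM is a positive square matrix $\A=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for all $i,j$. It is consistent if $a_{ij}a_{jk}=a_{ik}$ for all $i,j,k$. An inconsistent PCM is simple perturbed if changing one entry and its reciprocal makes it consistent.
\end{definition}

\begin{definition}[Efficient set]
A positive vector $\w$ is efficient for $\A$ if there is no positive $\w'$ with $|a_{ij}-w'_i/w'_j|\le|a_{ij}-w_i/w_j|$ for all $i,j$ and with strict inequality for some $i,j$. The set of efficient vectors normalized by $\sum_iw_i=1$ is denoted by $\E(\A)$.
\end{definition}

\begin{definition}[Blanquero--Carrizosa--Conde (BCC) graph]
The digraph $G_\A(\w)$ on $V$ has the arc $i\to j$, where $i\ne j$, if and only if $w_i\ge a_{ij}w_j$.
\end{definition}

Any two vertices of a BCC graph are joined by at least one arc.

\begin{theorem}[{\citealp[Corollary 10]{BCC2006}}]\label{bcc}
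A positive vector $\w$ is efficient for $\A$ if and only if $G_\A(\w)$ is strongly connected.
\end{theorem}

We use this theorem without further reference. The \emph{weight vector of a spanning tree} on $V$ is the unique normalized vector with $w_i=a_{ij}w_j$ on all edges of the tree. Its BCC graph contains these edges in both directions, so it is efficient.

\begin{definition}[Gain and residual]
Put $c_{ij}=-\log a_{ij}$ and $x_i=\log w_i$. The gain $c(P)$ of a directed path or cycle $P$ is the sum of $c_{ij}$ over its arcs. The residual of $i\to j$ is $r_{ij}=x_i-x_j+c_{ij}$.
\end{definition}

Paths and cycles do not repeat vertices, and cycles have at least three vertices. We have $c_{ji}=-c_{ij}$ and $r_{ji}=-r_{ij}$, and the arc $i\to j$ is present exactly when $r_{ij}\ge0$. For every $\w$, the residuals along a cycle add up to its gain. If a Hamiltonian cycle $Z$ has positive gain, we can therefore choose $\w$ so that each of its arcs has residual $c(Z)/n>0$.

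\emph{Rescaling} replaces $a_{ij}$ by $d_ia_{ij}/d_j$ and $w_i$ by $d_iw_i$, where all $d_i>0$. It preserves BCC graphs, gains of cycles and the convexity of the efficient set. By rescaling, the values $c_{ij}$ on a tree can be prescribed arbitrarily.

For a strongly connected digraph $D$ on $V$, let
\[
K(D)=\Big\{\w\ge\mathbf 0:\ \sum_iw_i=1,\quad w_i\ge a_{ij}w_j\text{ for every arc }i\to j\text{ of }D\Big\}.
\]

\begin{theorem}[{\citealp[Lemma 6 and Theorem 8]{FJ2024}}]\label{fj}
If $\A$ is inconsistent, then $\E(\A)$ is the union of the sets $K(Z)$, where $Z$ runs over the directed Hamiltonian cycles of positive gain. In particular, such a cycle exists. Each $K(Z)$ is the convex hull of the weight vectors of the $n$ paths obtained by deleting one arc of $Z$.
\end{theorem}

There are at most $(n-1)!/2$ such cycles. For $n=4$, the sets $K(Z)$ are the tetrahedra of \citet{ABS2025}.

\section{Results}\label{sec:3}

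Let $\kappa(\A)$ be the least number of convex sets whose union is $\E(\A)$, and let $\kappa_n$ be its maximum over all $n\times n$ PCMs. Theorem~\ref{fj} gives $\kappa_n\le(n-1)!/2$.

\begin{remark}
This bound cannot be improved by discarding some of the simplices. Let $a_{ij}=1$ for $i,j<n$, and let $a_{1n},\dots,a_{n-1,n}$ be distinct. Then $(n-1)!/2$ Hamiltonian cycles have positive gain. If all residuals along one of them are positive, the BCC graph induces a transitive tournament on $\{1,\dots,n-1\}$, so it has no other Hamiltonian cycle. Hence each simplex has a point that lies in none of the others.
\end{remark}

We therefore allow digraphs other than cycles.

\begin{lemma}\label{polytope}
If $D$ is a strongly connected digraph on $V$, then $K(D)\subseteq\E(\A)$, and every vertex of the polytope $K(D)$ is the weight vector of a spanning tree.
\end{lemma}

\begin{proof}
Let $\w\in K(D)$. Some $w_j$ is positive and every vertex of $D$ has a directed path to $j$, so $\w$ is positive. Its BCC graph contains $D$, hence $\w$ is efficient.

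Suppose that the arcs of $D$ with $w_i=a_{ij}w_j$ do not connect $V$ as an undirected graph. Multiply the coordinates in one component by $1+\varepsilon$ or by $1-\varepsilon$, and normalize. For small $\varepsilon$ this gives two points of $K(D)$ with $\w$ strictly between them. So at a vertex of $K(D)$, these arcs contain a spanning tree.
\end{proof}

Both the upper and the lower bound are governed by the following paths.

\begin{definition}[Corner path]
A sequence $(v_1,\dots,v_k)$ of distinct alternatives is a corner path if
\[
a_{v_iv_{i+1}}a_{v_{i+1}v_{i+2}}\cdots a_{v_{j-1}v_j}<a_{v_iv_j}\qquad\text{whenever }j\ge i+2.
\]
Equivalently, each cycle $(v_i,v_{i+1},\dots,v_j,v_i)$ has positive gain. Let $p_k$ be the maximum, over all $k\times k$ PCMs, of the proportion of the $k!$ orderings of the alternatives that are corner paths. We set $p_0=1$, and note that $p_1=p_2=1$.
\end{definition}

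\begin{example}
The running example of \citet{ABS2025} has $a_{12}=1$, $a_{13}=5$, $a_{14}=7$, $a_{23}=2$, $a_{24}=8$ and $a_{34}=1/3$. Here $(1,2,3,4)$ is a corner path, since $2<5$, $2/3<8$ and $2/3<7$.
\end{example}

A standard way to bound a convex cover from below is to find points that cannot be joined by segments inside the set; see, for instance, \citet{MV1999}. Corner paths supply suitable points.

\begin{proposition}\label{lower}
A convex subset of $\E(\A)$ contains the weight vectors of at most $n$ Hamiltonian corner paths. Consequently $\kappa_n\ge(n-1)!\,p_n$.
\end{proposition}

\begin{proof}
Let $P=(v_1,\dots,v_n)$ be a corner path with weight vector $\w^P$. At $\w^P$ the residuals along $P$ vanish, so $r_{v_iv_j}<0$ for $j\ge i+2$. Hence, at $\w^P$ and near it, the only arc that can leave $\{v_1,\dots,v_i\}$ is $v_i\to v_{i+1}$. It follows that $P$ is the only directed Hamiltonian path of $G_\A(\w^P)$ starting at $v_1$.

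Suppose that the segment from $\w^P$ to some $\w$ lies in $\E(\A)$. The linear function $w_{v_i}-a_{v_iv_{i+1}}w_{v_{i+1}}$ vanishes at $\w^P$. By strong connectivity it is nonnegative at the nearby points of the segment, so it is nonnegative at $\w$. Thus $P$ is a directed path of $G_\A(\w)$.

Now let $P$ and $Q$ be Hamiltonian corner paths whose weight vectors lie in one convex subset of $\E(\A)$. Then $Q$ is a directed path of $G_\A(\w^P)$. If $P$ and $Q$ start at the same vertex, then $Q=P$. This proves the first statement. For the second, take a matrix with $n!\,p_n$ Hamiltonian corner paths.
\end{proof}

In the other direction, strong connectivity can always be certified by one corner path together with very little further information.

\begin{proposition}\label{upper}
For every $n\times n$ PCM $\A$, the set $\E(\A)$ is a union of at most
\begin{equation}\label{count}
\frac{n^2\,n!}{4}\sum_{j=0}^{n-1}\frac{4^j}{j!}\,p_{n-j}
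\end{equation}
polytopes $K(D)$, where each $D$ is strongly connected and has at most $2n$ arcs.
\end{proposition}

\begin{proof}
Let $\w\in\E(\A)$ and $G=G_\A(\w)$. We construct a strongly connected spanning subgraph $D$ of $G$. Then $\w\in K(D)\subseteq\E(\A)$, and it remains to count the digraphs that can arise.

Choose a spanning tournament $T$ in $G$. By a theorem of \citet{Landau1953}, every tournament has a vertex $u$ from which each other vertex is reached by a directed path of at most two arcs. Reversing the arcs, we also find a vertex $v$ that is reached from each other vertex in this way.

Let $P=(v_1,\dots,v_k)$ be a shortest directed path from $v$ to $u$ in $G$, with $k=1$ if $u=v$. For $l\ge i+2$ the arc $v_i\to v_l$ is absent, so $r_{v_lv_i}>0$. The residuals along $P$ are nonnegative. Hence $(v_i,\dots,v_l,v_i)$ has positive gain, and $P$ is a corner path.

Let $R$ be the set of the $j=n-k$ vertices outside $P$. If $j=0$, then $u\to v$ is an arc of $G$ because $n\ge3$, and we let $D$ consist of $P$ and this arc.

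If $j\ge1$, run a knockout contest on $R$. The smallest element is the first holder. The other elements meet the current holder in increasing order, and after each meeting the tail of the arc of $T$ between the two is the holder. The final holder $s$ reaches all of $R$ along the $j-1$ arcs examined. Run a second contest in which the head of the arc is the holder. Its final holder $t$ is reached from all of $R$ along the arcs examined. Let $D$ consist of
\begin{itemize}
\item the path $P$,
\item the arcs examined in the two contests,
\item a path from $u$ to $s$ and a path from $t$ to $v$ in $T$, each of at most two arcs.
\end{itemize}
For every $z\in R$, there is a closed walk in $D$ that visits $u,s,z,t,v$ in this order and returns along $P$. So $D$ is strongly connected. It has at most $(n-j-1)+2(j-1)+4\le2n$ arcs.

Given $P$, each contest has at most $2^{j-1}$ possible courses, and these determine the arcs examined and the vertices $s$ and $t$. Each of the two short paths can be chosen in at most $n$ ways. So $P$ gives rise to at most $n^24^{j-1}$ digraphs, and this also holds for $j=0$. The number of corner paths with $n-j$ vertices is at most $\binom nj(n-j)!\,p_{n-j}=n!\,p_{n-j}/j!$. Summing over $j$ gives \eqref{count}.
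\end{proof}

It remains to estimate $p_n$. The upper estimate rests on a bound for the norm of a tournament matrix. Such norms were studied by \citet{GK1999}; we include a proof of the bound that we need.

\begin{lemma}\label{pupper}
For every $k\ge1$ we have $p_k\le5^{3\sqrt k}(2/\pi)^k$.
\end{lemma}

\begin{proof}
Let $M$ be an $N\times N$ zero-one matrix with $M_{il}M_{li}=0$ for all $i,l$. For positive vectors $f,g$, order the indices so that $f_i/g_i$ is nonincreasing. Then $f_ig_l\ge f_lg_i$ for $i<l$. Regarding $f$ and $g$ as step functions on $[0,N]$, we obtain
\[
f^TMg\le\sum_{i<l}f_ig_l\le\int_0^Ng(t)\int_0^tf(s)\,ds\,dt\le\frac{2N}{\pi}\,\|f\|_2\|g\|_2.
\]
The last step uses that the Volterra operator $f\mapsto\int_0^tf$ on $L^2[0,1]$ has norm $2/\pi$ \citep{Halmos1982}. Since $M$ is nonnegative, it follows that $\|M\|\le2N/\pi$.

Consider an $N\times N$ PCM. Let $M^{j}_{il}=1$ if $c_{ij}+c_{jl}+c_{li}>0$, and let $M^j_{il}=0$ otherwise. The sum changes sign when $i$ and $l$ are exchanged, so $\|M^j\|\le2N/\pi$ for each $j$. Hence the operator
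\[
(\mathcal Mf)(j,l)=\sum_iM^j_{il}\,f(i,j),
\]
acting on functions of ordered pairs, has norm at most $2N/\pi$. Any three consecutive vertices of a corner path form a cycle of positive gain. So for $L\ge2$, the number of corner paths with $L$ vertices is at most
\[
\langle\mathcal M^{L-2}\mathbf 1,\mathbf 1\rangle\le N^2(2N/\pi)^{L-2}.
\]

Take $L=\lfloor\sqrt N\rfloor$. Then
\[
N(N-1)\cdots(N-L+1)\ge N^L\Big(1-\frac{L(L-1)}{2N}\Big)\ge\frac{N^L}2.
\]
Thus the first $L$ terms of a uniformly random ordering form a corner path with probability at most $2(2/\pi)^{L-2}<5(2/\pi)^L$. This is trivially true for $L=1$ as well. Given these terms, the remaining ones are uniformly ordered. Subpaths of corner paths are corner paths, so
\[
p_N\le5\,(2/\pi)^L\,p_{N-L}.
\]
Iterate this from $N=k$ down to $0$. Each value of $L$ is used at most three times, because it requires $L^2\le N\le L^2+2L$. So there are at most $3\sqrt k$ steps.
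\end{proof}

For the lower estimate we average over a random matrix, in the spirit of the count of Hamiltonian paths in tournaments by \citet{Szele1943}.

\begin{lemma}\label{plower}
We have $p_n\ge\frac12(0.562)^{n-1}$.
\end{lemma}

\begin{proof}
Let $\theta_1,\dots,\theta_n$ be independent and uniform on $\mathbb R/\mathbb Z$. Put
\[
\sigma(u)=\operatorname{sgn}\sin2\pi u,\qquad f(u)=\sigma(u)+\frac{\sin2\pi u}{2n},\qquad c_{ij}=f(\theta_j-\theta_i).
\]
As $f$ is odd, this defines a PCM. By symmetry, the expected proportion of orderings that are corner paths equals the probability that $(1,\dots,n)$ is one. So $p_n$ is at least this probability.

The steps $u_i=\theta_{i+1}-\theta_i$, taken in $[0,1)$, are independent and uniform. Call a step \emph{short} if it lies in $(0,\frac12)$ and \emph{long} if it lies in $(\frac12,1)$. Call a sequence of steps \emph{good} if it is a concatenation of blocks of two kinds:
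\begin{itemize}
\item a single short step;
\item five steps, of which the middle one, $u$, is long and the other four lie in $(0,1-u)$.
\end{itemize}
We claim that $(1,\dots,n)$ is a corner path if $(u_1,\dots,u_{n-1})$ is good. Consider a window of $m\ge2$ consecutive steps $u_h$, with sum $U$. The corresponding cycle has gain $X+Y$, where
\[
X=\sum_h\sigma(u_h)-\sigma(U),\qquad Y=\frac1{2n}\Big(\sum_h\sin2\pi u_h-\sin2\pi U\Big).
\]
Since $|Y|\le\frac12$, the gain is positive if $X\ge1$, and in particular if $\sum_h\sigma(u_h)\ge2$. This covers the windows without long steps, and those with one long step and $m\ge4$. It also covers the windows with $b\ge2$ long steps, as they contain at least $4(b-1)$ short steps.

The remaining windows have one long step and $m\le3$, so they lie inside a block of five. If $m=2$, then $\frac12<U<1$ and $X=1$. If $m=3$, then $X\ge0$, and for the three steps $u,u',u''$ we have
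\[
2nY=4\sin\pi(u+u')\,\sin\pi(u'+u'')\,\sin\pi(u+u'')>0,
\]
because all three sums lie in $(0,1)$. This proves the claim.

Let $q_m$ be the probability that $m$ steps form a good sequence. The long steps determine the blocks, and a block of five has probability $\int_{1/2}^1(1-u)^4\,du=1/160$. Hence $q_m=2^{-m}$ for $0\le m\le4$, and
\[
q_m=\tfrac12\,q_{m-1}+\tfrac1{160}\,q_{m-5}\qquad(m\ge5).
\]
For $\rho=0.562$ we have $(2\rho)^4<2$ and $\rho^4(\rho-\frac12)<0.0062<1/160$. Induction gives $q_m\ge\rho^m/2$, and $p_n\ge q_{n-1}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
The limit $\gamma=\lim_{k\to\infty}p_k^{1/k}$ exists, and $0.562\le\gamma\le2/\pi<0.637$. Moreover, the following hold.
\begin{enumerate}
\item[(i)] For every $n\times n$ PCM $\A$, the set $\E(\A)$ is a union of at most $(\gamma+o(1))^n\,n!$ polytopes, where the term $o(1)$ does not depend on $\A$. Their number is also at most
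\[
134\,n^2\,5^{3\sqrt n}\,(2/\pi)^n\,n!.
\]
Each polytope is cut out of the unit simplex by at most $2n$ of the inequalities $w_i\ge a_{ij}w_j$, and is the convex hull of weight vectors of spanning trees.
\item[(ii)] For every $n\ge3$ there is an $n\times n$ PCM whose efficient set is not a union of fewer than $\gamma^n(n-1)!$ convex sets.
\end{enumerate}
In particular, $(\kappa_n/n!)^{1/n}\to\gamma$.
\end{theorem}

\begin{proof}
In a uniformly random ordering of $k+l$ alternatives, condition on the set of the first $k$. The two parts are then independent uniform orderings, so $p_{k+l}\le p_kp_l$. By Fekete's lemma, $p_k^{1/k}$ converges to its infimum $\gamma$. Lemmas~\ref{pupper} and~\ref{plower} give the bounds on $\gamma$. Since $p_n\ge\gamma^n$, part (ii) follows from Proposition~\ref{lower}.

For (i), use the polytopes of Proposition~\ref{upper}, whose vertices are described by Lemma~\ref{polytope}. If $p_k\le C\beta^k$ for all $1\le k\le n$, then \eqref{count} is at most
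\begin{equation}\label{general}
\tfrac14\,Ce^{4/\beta}\,n^2\beta^n\,n!.
\end{equation}
For each $\beta>\gamma$ there is such a $C$ independent of $n$, which gives the first bound. For the second, take $\beta=2/\pi$ and $C=5^{3\sqrt n}$, and note that $e^{2\pi}/4<134$.
\end{proof}

\begin{remark}\label{threshold}
The bound \eqref{count} is smaller than $(n-1)!/2$ for every $n\ge52$. To see this, we show that $p_4=1/4$. Corner paths survive small perturbations, so we may assume that no cycle has gain zero. Orient the four triads as the boundary of a tetrahedron. Their gains add up to zero, so their signs split as $3+1$ or as $2+2$.

Each of the three undirected $4$-cycles divides the triads into two pairs, one for each diagonal. Orient the cycle so that its gain is positive. The corner paths obtained by deleting one of its arcs correspond to the choices of one triad from each pair with positive gain in the induced orientation. A pair offers two choices if its signs agree, and one otherwise. The total is $2+2+2$ or $4+1+1$, out of $24$ orderings.

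Hence $p_k\le4^{-\lfloor k/4\rfloor}\le2^{(3-k)/2}$, and \eqref{general} gives $\kappa_n\le203\,n^22^{-n/2}\,n!$. Finally, $406\,n^3<2^{n/2}$ for $n\ge52$.
\end{remark}

\begin{remark}
Raising all entries of a PCM to the same positive power does not change its corner paths. So the matrices in Theorem~\ref{main}(ii) can be chosen arbitrarily close to a consistent matrix, and the conclusion persists under sufficiently small changes of their entries.
\end{remark}

At the other extreme, the matrices with $\kappa(\A)=1$ can be listed. For $0<t<1$, let $\mathbf C_4(t)$ and $\mathbf C_5(t)$ be the circulant PCMs with first rows
\[
(1,\ t,\ 1,\ 1/t)\qquad\text{and}\qquad(1,\ t^2,\ 1/t,\ t,\ 1/t^2).
\]

\begin{theorem}\label{convex}
The set $\E(\A)$ is convex if and only if $\A$ is consistent, or simple perturbed, or obtained from some $\mathbf C_4(t)$ or $\mathbf C_5(t)$ by reindexing and rescaling. In particular, for $n\ge6$ only the consistent and the simple perturbed matrices have a convex efficient set.
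\end{theorem}

Convexity in the simple perturbed case is due to \citet{daCruz2021}, and Example~12 of \citet{FJ2024} is of type $\mathbf C_4$. The new parts are the family $\mathbf C_5$ and the completeness of the list. The proof is given in Appendix~A.

The last result answers the question of \citet{FJ2025}. It is proved in Appendix~B.

\begin{theorem}\label{rigid}
If $\A$ and $\B$ are $n\times n$ PCMs and $\E(\A)=\E(\B)$, then $\A=\B$.
\end{theorem}

\section{Conclusion and further research}\label{sec:4}

Taking one simplex for each Hamiltonian cycle gives three pieces for four alternatives, but exponentially more pieces than necessary for large $n$. Up to a subexponential factor, the worst-case number of pieces equals the largest possible number of Hamiltonian corner paths. A single piece suffices only for the matrices of Theorem~\ref{convex}, and in all cases the efficient set determines every comparison.

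We have not determined the exact value of $\gamma$. Its upper bound uses only the conditions on three consecutive vertices of a corner path, so the longer conditions may lower it. We also do not know the smallest $n$ with $\kappa_n<(n-1)!/2$; Remark~\ref{threshold} shows only that it is at most $52$.

\section*{Appendix A}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

This appendix proves Theorem~\ref{convex}. For $i\ne j$, let $m_{ij}$ be the largest gain of a path from $i$ to $j$ in the complete digraph on $V$. The first lemma is a form of the sharp bounds on efficient weight ratios due to Furtado and Johnson; see \citet[Section 2]{FJ2025}.

\begin{lemma}\label{range}
The maximum of $\log(w_j/w_i)$ over $\E(\A)$ equals $m_{ij}$.
\end{lemma}

\begin{proof}
The BCC graph of an efficient vector has a directed path $P$ from $i$ to $j$. Adding its residuals gives $x_j-x_i\le c(P)\le m_{ij}$. Equality holds at the weight vector of any spanning tree that contains a path of gain $m_{ij}$ from $i$ to $j$.
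\end{proof}

Call an arc \emph{forced} if it belongs to the BCC graph of every efficient vector, and let $F$ be the digraph of forced arcs on $V$. By Lemma~\ref{range}, the arc $i\to j$ is forced exactly when $m_{ij}=c_{ij}$. This gives the first of the following facts, and the second follows by reversing the cycle.
\begin{enumerate}
\item[(F1)] An arc is forced if and only if every directed cycle through it has nonnegative gain.
\item[(F2)] A cycle that traverses one forced arc forwards and another backwards has gain zero.
\end{enumerate}

\begin{lemma}\label{forced}
The set $\E(\A)$ is convex if and only if $F$ is strongly connected.
\end{lemma}

\begin{proof}
If $F$ is strongly connected, then $\E(\A)=K(F)$ by Lemma~\ref{polytope}.

Conversely, let $\E(\A)$ be convex. If $\A$ is consistent, all arcs are forced. Otherwise, by Theorem~\ref{fj}, the set $\E(\A)$ is a convex finite union of polytopes, hence a polytope, and it has interior points in the hyperplane $\sum_iw_i=1$. The BCC graph is locally constant off the hyperplanes $w_i=a_{ij}w_j$, so each facet lies in one of these. The inequality defining the facet is then that of a forced arc. Hence every positive vector whose BCC graph contains $F$ is efficient.

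Suppose that no forced arc leaves some nonempty proper subset $S$ of $V$. Take an efficient vector and multiply its coordinates in $S$ by a sufficiently small positive number. The new BCC graph contains $F$, but none of its arcs leaves $S$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{convex}]
We first check by (F1) that $F$ is strongly connected for the listed matrices. The consistent case is clear. For a simple perturbed matrix, we may assume that $c_{12}=-c_{21}>0$ and that all other $c_{ij}$ vanish. Every cycle of negative gain uses $2\to1$. So the arcs $1\to2$, $2\to j$ and $j\to1$ are forced for all $j\ge3$.

For the two circulant families we show that every arc $i\to i+1$ is forced, with indices modulo $n$. Call $j-i$ the step of the arc $i\to j$. In a cycle, a step $+1$ is never adjacent to a step $-1$.

In $\mathbf C_4(t)$, the steps $+1,-1,2$ have gains $1,-1,0$ in units of $-\log t$. A cycle with a step $+1$ has at most one step $-1$, so its gain is nonnegative.

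In $\mathbf C_5(t)$, the steps $+1,-1,+2,-2$ have gains $2,-2,-1,1$ in the same units. A cycle with a step $+1$ has gain at least $2-1-1-2-2=-4$. The gain of each arc is congruent to twice its step modulo $5$, so the gain of the cycle is divisible by $5$. It is therefore nonnegative.

For the converse, let $\A$ be inconsistent and let $F$ be strongly connected. Every inconsistent $3\times3$ PCM is simple perturbed, so assume $n\ge4$.

\medskip
\noindent\emph{Case 1: two forced arcs leave the same vertex.}
Let them be $1\to2$ and $1\to3$. By (F2), all paths from $2$ to $3$ that avoid $1$ have the same gain. Rescale so that $c_{2j}=0$ for all $j\ne1$. The paths $(2,3)$, $(2,j,3)$ and $(2,j,k,3)$ show that $c_{jk}=0$ for all $j,k\ne1$. Put $h_j=c_{1j}$ for $j\ne1$. These numbers are not all equal, since $\A$ is inconsistent.

A cycle $(1,j,\dots,k,1)$ has gain $h_j-h_k$. So (F1) has the following consequences, where $j,k\ne1$.
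\begin{itemize}
\item If $1\to j$ is forced, then $h_j=\max h$.
\item If $j\to1$ is forced, then $h_j=\min h$.
\item If $j\to k$ is forced, then $h_j=\max h$, $h_k=\min h$, and all $h_l$ with $l\ne j,k$ are equal. This follows from the cycles $(1,j,k,1)$, $(1,j,k,l,1)$, $(1,l,j,k,1)$ and $(1,l,j,k,l',1)$.
\end{itemize}
Every vertex is incident with a forced arc, so $h$ takes exactly two values. Choose $j$ with $h_j=\max h$. Some forced arc leaves $j$, and it is not $j\to1$. By the third statement, $h$ is constant apart from one entry. Hence $\A$ is simple perturbed.

\medskip
\noindent\emph{Case 2: exactly one forced arc leaves each vertex.}
Then $F$ is a Hamiltonian cycle. Index the alternatives by $\mathbb Z_n$ so that its arcs are $i\to i+1$, and rescale so that they all have the same gain $g$. By (F1), $g\ge0$.

If $i,i+1,j,j+1$ are distinct, then $(i,i+1,j+1,j,i)$ has gain zero by (F2), which means that $c_{i+1,j+1}=c_{ij}$. Hence $c_{ij}=\varphi(j-i)$ for an odd function $\varphi$ on $\mathbb Z_n$ with $\varphi(1)=g$. If $n=4$, then $\varphi(2)=0$. Inconsistency gives $g>0$, and $\A=\mathbf C_4(e^{-g})$.

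Let $n\ge5$. For any fifth vertex $k$, the cycle $(i,i+1,j+1,j,k,i)$ also has gain zero, so $c_{jk}+c_{ki}=c_{ji}$. The choices $(i,j,k)=(0,2,4)$ and $(i,j,k)=(0,j,-1)$ give
\[
\varphi(4)=2\varphi(2),\qquad \varphi(j+1)=\varphi(j)+g\quad(2\le j\le n-3).
\]
If $n=5$, then $\varphi(2)=-g/2$. Again $g>0$, and $\A=\mathbf C_5(e^{-g/2})$.

If $n\ge6$, then also $\varphi(4)=\varphi(2)+2g$. So $\varphi(2)=2g$, and $\varphi(j)=jg$ for $1\le j\le n-2$. Now $\varphi(n-2)=-\varphi(2)$ gives $g=0$. Thus $\varphi=0$, contrary to the inconsistency of $\A$.
\end{proof}

\section*{Appendix B}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{B\arabic{lemma}}

This appendix proves Theorem~\ref{rigid}. Assume throughout that $\E(\A)=\E(\B)$. We work with the logarithms $\x\in\mathbb R^n$ of unnormalized weight vectors, and write $G_\A(\x)$ and $G_\B(\x)$ for the BCC graphs. The symbols $c_{ij},r_{ij}$ refer to $\A$, and $c'_{ij},r'_{ij}$ refer to $\B$.

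Call a pair $\{i,j\}$ \emph{common} if $a_{ij}=b_{ij}$. Call $\x$ \emph{generic} if $r_{ij}\ne0$ and $r'_{ij}\ne0$ for all $i\ne j$. The two BCC graphs have the same arcs on the common pairs. Let $H(\x)$ be the digraph on $V$ formed by these arcs.

\begin{lemma}\label{common}
If $\x$ is generic and efficient, then $H(\x)$ is strongly connected.
\end{lemma}

\begin{proof}
Let $\Omega$ be the open convex set on which the residuals of the common pairs have the same signs as at $\x$. After a small perturbation, the segment from $\x$ to any generic point of $\Omega$ crosses the hyperplanes $r_{ij}=0$ and $r'_{ij}=0$ one at a time. Each crossed hyperplane comes from a pair that is not common, so it belongs to only one of the two matrices. The BCC graph of the other matrix does not change at the crossing, and therefore neither does efficiency. So all generic points of $\Omega$ are efficient.

Suppose that no arc of $H(\x)$ leaves some nonempty proper subset $S$ of $V$. Subtracting a large constant from the coordinates in $S$ gives a generic point of $\Omega$ at which no arc of $G_\A$ leaves $S$. This is a contradiction.
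\end{proof}

Suppose from now on that $\{1,2\}$ is not common, and let $W=V\setminus\{1,2\}$. Lemma~\ref{common} implies the following.
\begin{enumerate}
\item[$(*)$] At a generic efficient point, each of the vertices $1$ and $2$ has an arc to $W$ and an arc from $W$ in $G_\A$.
\end{enumerate}

\begin{lemma}\label{rest}
The principal submatrices of $\A$ and $\B$ on $W$ are consistent.
\end{lemma}

\begin{proof}
By symmetry it is enough to treat $\A$. Suppose that its submatrix is inconsistent, so that $|W|\ge3$. Exchanging the names $1$ and $2$ if necessary, assume $c'_{12}>c_{12}$. Put $x_1=0$ and $x_2=c_{12}$. Then $r_{12}=0<r'_{12}$. For $j\in W$ let
\[
h_j=\max\{x_1+c_{1j},\ x_2+c_{2j}\}.
\]
By Theorem~\ref{fj}, some Hamiltonian cycle of $W$ has positive gain. Choose the coordinates $x_j$, $j\in W$, so that all its residuals are positive. After a small perturbation, $x_j-h_j$ has a unique minimizer $z\in W$. Add a constant to the coordinates in $W$ so that $x_z=h_z$.

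At $\x$ and at all nearby points, $W$ induces a strongly connected subgraph of $G_\A$, and all arcs of $G_\A$ between $W\setminus\{z\}$ and $\{1,2\}$ point towards $\{1,2\}$. At $\x$ itself, $\max\{r_{1z},r_{2z}\}=0$. Let $\varepsilon>0$ be small.

\medskip
\noindent\emph{Case 1: $r_{1z}<0=r_{2z}$.}
Increase $x_1$ by $2\varepsilon$ and $x_2$ by $\varepsilon$, and move to a nearby generic point. There $G_\A$ contains $1\to2\to z$, so the point is efficient. But there is no arc from $1$ to $W$, contrary to $(*)$. The case $r_{2z}<0=r_{1z}$ is symmetric, since the sign of $r'_{12}$ was not used.

\medskip
\noindent\emph{Case 2: $r_{1z}=r_{2z}=0$.}
Let $\x^{\pm}=\x\pm\varepsilon\mathbf e_1+2\varepsilon\mathbf e_2$, and shift both points by the same much smaller vector to make them generic. The graph $G_\A(\x^+)$ contains $1\to z$ and $2\to z$, so $\x^+$ is efficient. By Lemma~\ref{common}, $H(\x^+)$ is strongly connected. Its arcs leaving $1$ and $2$ must then be exactly $1\to z$ and $2\to z$.

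Passing from $\x^+$ to $\x^-$ only decreases the first coordinate, which preserves every arc that does not leave $1$. So $G_\B(\x^-)$ contains all arcs of $H(\x^+)$ other than $1\to z$. It also contains $1\to2$, because $r'_{12}>0$ near $\x$. The path $1\to2\to z$ replaces the missing arc, and $\x^-$ is efficient for $\B$. However, no arc of $G_\A(\x^-)$ leaves $1$, so $\x^-$ is not efficient for $\A$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rigid}]
If $\A\ne\B$, we may assume as above that $\{1,2\}$ is not common. We show that
\begin{equation}\label{midpoint}
c_{12}=\tfrac12(m_{12}-m_{21}).
\end{equation}
Rescaling changes both sides by the same amount. So by Lemma~\ref{rest}, we may rescale both matrices with the same factors and assume that $c_{jk}=0$ for $j,k\in W$. Put $x_1=0$, $x_2=c_{12}$, and
\[
\lambda_j=x_1+c_{1j},\qquad\mu_j=x_2+c_{2j}\qquad(j\in W).
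\]

Suppose that $\max\lambda<\mu_z$ for some $z\in W$. Choose all $x_j$, $j\in W$, strictly between these two numbers, with $x_z$ strictly the largest. Increase $x_1$ slightly and move to a nearby generic point. There $G_\A$ contains $1\to2\to z$, the arcs from $z$ to the rest of $W$, and the arcs from all of $W$ to $1$. The point is efficient, but there is no arc from $1$ to $W$, contrary to $(*)$.

Suppose next that $\lambda_z<\min\mu$ for some $z\in W$. Choose all $x_j$, $j\in W$, strictly between these two numbers, with $x_z$ strictly the smallest, and perturb as before. Now $G_\A$ contains $z\to1\to2$, the arcs from $2$ to all of $W$, and the arcs from the rest of $W$ to $z$. The point is efficient, but there is no arc from $W$ to $2$, again contrary to $(*)$.

The same arguments apply with $1$ and $2$ exchanged. Hence $\max\lambda=\max\mu$ and $\min\lambda=\min\mu$. Let $\delta=\max\lambda-\min\lambda\ge0$. A path from $1$ to $2$ that enters $W$ at $j$ and leaves it at $k$, where $j=k$ is allowed, has gain $c_{12}+\lambda_j-\mu_k$. So $m_{12}=c_{12}+\delta$, and in the same way $m_{21}=-c_{12}+\delta$. This proves \eqref{midpoint}.

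By Lemma~\ref{range}, the numbers $m_{12}$ and $m_{21}$ depend only on the efficient set. Exchanging the roles of $\A$ and $\B$ therefore gives $c'_{12}=\frac12(m_{12}-m_{21})=c_{12}$. This contradicts the choice of the pair $\{1,2\}$, so $\A=\B$.
\end{proof}

\end{document}
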